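# Fully-Dynamic Coresets in Small Space: The Trade-off Between Passes and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merge-and-reduce turns any static coreset construction into a one-pass, small-space algorithm for insertions. Henzinger and Kale gave a counterpart that also handles deletions. It stores the whole input, which they showed to be necessary against an adaptive adversary. We determine how much space a general technique needs when the updates are fixed in advance and can be read $p$ times.

For every problem with a nonnegative linear cost and coresets of size $s$, we compute a coreset in $p$ passes and $n^{1/p}\cdot\mathrm{poly}(s,1/\varepsilon,\log n)$ bits. Here $n$ bounds the final number of points, and the universe size and the integer weights are polynomial in $n$. The algorithm uses a deterministic static construction as a black box.

The factor $n^{1/p}$ is optimal. For every $p\le\log n$, there is a problem with coresets of polylogarithmic size for which any finite approximation of the optimal cost in $p$ passes needs $n^{1/p}/\mathrm{polylog}(n)$ bits. Thus a general technique with polylogarithmic overhead needs $\Theta(\log n/\log\log n)$ passes, where one pass suffices for insertions. This lower bound uses updates that raise and lower weights. If distinct points are inserted once and deleted at most once, we prove a lower bound of $n^{1/(6p-3)-o(1)}$, where $n$ is the universe size, for an explicit problem with coresets of size $n^{o(1)}$.

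## 1 Introduction

Much of the usefulness of coresets comes from one fact: a static construction yields a streaming algorithm. The merge-and-reduce technique [BS80, HM04] needs no knowledge of the problem, reads the input once, and stores logarithmically many coresets. It cannot handle deletions.

Let $U$ be a universe of $N$ points and $Q$ a set of feasible solutions. Each point $x$ has a cost function $f_x:Q\to\mathbb R_{\ge0}$. An input is a weight vector $w\in\mathbb R_{\ge0}^U$, and its cost is *linear*: $F_w=\sum_x w_xf_x$. An *$\varepsilon$-coreset* of $w$ is a nonnegative vector $\tilde w$, supported inside $\operatorname{supp}w$, such that $|F_{\tilde w}(q)-F_w(q)|\le\varepsilon F_w(q)$ for all $q\in Q$. A problem has *coreset size* $s(\cdot)$ if every input has an $\varepsilon$-coreset with at most $s(\varepsilon)$ points.

Henzinger and Kale [HK20] sought a version of merge-and-reduce for insertions, deletions and weight updates. Their transformation applies to every linear cost and has small update time, but it uses linear space. They proved that this is unavoidable against an adaptive adversary, which can repeatedly delete the reported points.

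That argument says nothing about an oblivious adversary. In that setting, small-space algorithms are known for $k$-median [FS05, BFL+17] and for graph sparsification [AGM12, KLM+14], each tailored to its problem. Is there a general technique behind them? If one pass is not enough, how many are needed?

We answer both questions. Our first result is a general transformation.

**Theorem 1.** *There is a constant $c_0>0$ with the following property. Suppose that a problem with linear cost has a deterministic static algorithm $\mathrm{ALG}_S$ that returns $\varepsilon$-coresets of size $s(\varepsilon)$. Let $\varepsilon\in(0,1/2]$, $s=s(c_0\varepsilon)$ and $1\le p\le\log n$. Consider a fixed update sequence in which weights stay in $\{0,\dots,W\}$ and at most $n$ points remain at the end. Then a $p$-pass algorithm outputs, with probability at least $2/3$, an $\varepsilon$-coreset of size at most $s$. It uses*
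$$O\big(n^{1/p}\,s^2\,\varepsilon^{-5}\log^{9}(NW/\varepsilon)\big)$$
*bits besides the memory for one call to $\mathrm{ALG}_S$, and it accesses the problem only through such calls.*

For $p=1$ this is no better than storing the input. Our main result is that the dependence on $n$ is optimal for every $p$.

**Theorem 2.** *Fix $\delta\in(0,1]$. For all large $n$ and all $1\le p\le\log n$, there is a problem with costs in $\{0,1\}$ on $N=\lceil n^{1+\delta}\rceil$ points such that*

**a)** *its coreset size is $(2p)^{O(1/\delta)}\varepsilon^{-2}\log^6n$, and*

**b)** *every $p$-pass algorithm that decides with probability $2/3$ whether the optimal cost is zero uses $\Omega_\delta\big(n^{1/p}/(p^4\log^2n)\big)$ bits.*

*The hard sequences are fixed in advance and use weight updates. Their length and their intermediate weights are $n^{O(1)}$, and their final total weight is at most $n$.*

A coreset has the same zero-cost solutions as the input. So the bound applies to computing a coreset, and also to approximating the optimal cost within any finite factor by any method.

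Two consequences are worth stating. For $p=1$, the linear space of [HK20] is necessary up to logarithmic factors even against an oblivious adversary. At the other end, a general technique that uses $\mathrm{poly}(s,\log n)$ space, for constant $\varepsilon$ and $N,W=n^{O(1)}$, needs $\Omega(\log n/\log\log n)$ passes. By Theorem 1, that many passes suffice.

Theorem 2 uses weight updates, or equivalently repeated copies of a point. A polynomial lower bound holds without them, for every constant number of passes.

**Theorem 3.** *For all large $n$, there is an explicit problem with costs in $\{0,1\}$ on at most $n$ points, with coreset size $2^{O(\sqrt{\log n})}\varepsilon^{-2}$, such that the following holds for every $p$. Any $p$-pass algorithm that decides with probability $2/3$ whether the optimal cost is zero uses at least*
$$n^{1/(6p-3)}\,2^{-O(\sqrt{\log n})}$$
*bits. This holds even if the sequence first inserts distinct unit-weight points and then deletes some of them.*

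The hard problems are built for the purpose of ruling out a general technique, and the one in Theorem 2 is obtained by a random construction. We do not claim that the dependence on $s$ and $\varepsilon$ in Theorem 1, or the constant in the exponent of Theorem 3, is optimal.

**Our technique.** One call to $\mathrm{ALG}_S$ on $s+1$ points identifies a point whose cost is dominated by the others on every solution. From such certificates we build upper bounds on the importance of all points. Each pass reduces the number of points that lack a good bound by a factor of about $n^{1/p}$, and the last pass samples by importance.

The input for Theorem 2 is read off a hidden path in a tree. Each node on the path contributes about $n^{1/p}$ times more points than the next one. In a short linear sketch, the randomness of one level hides all later levels, so each round of sketching discovers only one more node. Different nodes share few points, which keeps coresets small. We then show that an arbitrary $p$-pass algorithm yields $p$ rounds of linear sketching, even if it is correct only on sequences of polynomial length.

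Without weight updates, algorithms cannot in general be made linear [KP20]. For Theorem 3 we instead prove an entropy inequality on the flags of a projective plane and use it for round elimination.

**Comparison to prior work.** The closest results concern one pass and allow repeated points. Khanna, Padaki, Singal and Waingarten [KPSW25] showed that constant-factor estimation of the diameter in a general metric needs polynomial space under deletions. They describe a two-player index-coding game for distinct points, note that its complexity is open in general, and proceed through linear sketches instead. Bandekar, Sharma and Velusamy [BSV26] characterized the one-pass space complexity of Boolean constraint satisfiability under deletions and obtained polynomial separations from the insertion-only model. We know of no earlier multi-pass trade-off for general linear costs, and of no earlier separation like Theorem 3 for distinct points.

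The reduction to linear sketches is due to Li, Nguyen and Woodruff [LNW14], and was extended to several passes by Ai, Hu, Li and Woodruff [AHLW16]. Both need extremely long sequences. One-pass versions for polynomial length were given by Hosseini, Lovett and Yaroslavtsev [HLY19] for modular updates and by Jiang, Liu and Yu [JLY26] for integer updates. Our proof follows their Fourier-analytic approach. To handle later passes, we need a multiplicative form of shift invariance (Lemma 9).

### 1.1 Further related work

The update time of [HK20] for $k$-median and $k$-means was improved in [DHS24]. Small-space clustering against an adaptive adversary, without reporting a coreset, is studied in [GJK+26].

Our algorithm builds on importance sampling [LS10, FL11], on repeated sampling of violators [Cla95, CLM+15], and on precision sampling [AKO11]. The tree in Theorem 2 is chosen by a union bound in the style of Newman [New91]. Theorem 3 uses round elimination [MNSW98, SV08] and the amplification of entropy inequalities by lexicographic products [BKL11]. Graphs on the flags of a projective plane appear in the work of Codenotti, Pudlák and Resta [CPR00].

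## 2 Preliminaries

**The computational model.** An update $(x,\Delta)$ adds the integer $\Delta$ to the weight of $x$. In particular, a deletion states the weight that it removes. Weights start at zero and stay in $\{0,\dots,W\}$. The final vector $w$ has at most $n$ nonzero entries, and the algorithm knows $n$, $N$ and $W$.

The sequence is the same in every pass, and the output is computed from the memory after the last pass. Our lower bounds charge only for the memory kept between updates. They allow free random bits and arbitrary dependence on the problem.

Logarithms are to base 2, and inequalities between cost functions hold at every $q\in Q$. We write $\mathrm{TV}$ for total variation distance and $\Lambda=\log(NW/\varepsilon)$. "With high probability" means with probability $1-2^{-C\Lambda}$ for a constant $C$ of our choice. We may assume $s\le N$.

We use four known facts.

**(F1)** [BR94] Let $Y$ be a sum of $k$-wise independent $[0,1]$-valued variables, where $k\ge4$ is even. If $a^2\ge16(k\,\mathbb EY+k^2)$, then $\Pr[|Y-\mathbb EY|\ge a]\le8\cdot4^{-k}$.

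**(F2)** [CM05] Let $v\in\mathbb R_{\ge0}^U$ satisfy $\sum_x\min(v_x,1)\le k$, and let $\eta<1$. A Count-Min sketch with $O(\Lambda k/\eta)$ counters is linear in $v$, and with high probability it returns $\hat v_x\in[v_x,v_x+\eta]$ for all $x$. To obtain this form, apply Markov's inequality to the sum of $\min(v_y,1)$ over the points $y$ colliding with $x$.

**(F3)** [AHHM21] Let $\mathcal C\subseteq\{0,1,*\}^n$. A set of coordinates is *shattered* if every $0/1$ pattern on it occurs in $\mathcal C$. If shattered sets have size at most $d$, then there is a set of $n^{O(d\log n)}$ binary vectors such that each member of $\mathcal C$ agrees with one of them outside its $*$ entries.

**(F4)** [BG25, Theorem 1.3] For costs in $\{0,1\}$, a *chain* is a sequence $(q_1,x_1),\dots,(q_d,x_d)$ with $f_{x_i}(q_i)=1$ and $f_{x_j}(q_i)=0$ for $j<i$. If all chains have length at most $d$, then the coreset size is $O(d\,\varepsilon^{-2}\log^6N)$.

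We next derive two consequences of having small coresets. In both, $\varepsilon\le1/2$ and $s=s(\varepsilon/4)$.

**Lemma 4.** *Let $\hat w$ have at most $n$ nonzero entries, each a power of two in $[1,W]$. Using calls to $\mathrm{ALG}_S$, one can find a function $\omega$ on $U$, whose values are zero or powers of two in $[1,W]$, such that*
$$\omega(x)\ge\hat w_x\qquad\text{and}\qquad\omega(x)f_x\le8F_{\hat w}\qquad\text{for all }x\in U.$$
*The function has a description of $O(s\Lambda^2)$ bits, from which it can be evaluated using $\mathrm{ALG}_S$.*

*Proof.* An *item* is a point together with a weight. Take $s+1$ items on distinct points, with weighted costs $g_i$ and sum $g$. A call to $\mathrm{ALG}_S$ gives multipliers $\lambda_i\ge0$, at least one of them zero, with
$$g/2\le\sum_i\lambda_ig_i\le3g/2.$$
If some $\lambda_i\ge3$, then $g_i\le g-g_i$. Otherwise, any $i$ with $\lambda_i=0$ satisfies $g_i\le g\le6(g-g_i)$. Either way, we find an item whose cost is at most 8 times the total cost of the others.

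Given a set $I$ of $2s$ items, apply this step $s$ times. Each time, use the first $s+1$ unmarked items in a fixed order of $U$ and mark the item found. This marks half of $I$, in a way that depends only on $I$.

Say that a set $D$ of items *certifies* an item $i$ in two cases: when $i\in D$, and when $D\cup\{i\}$ consists of $2s$ items on distinct points and $i$ is marked in it. In both cases, the cost of $i$ is at most 8 times that of $D$.

Among any $2s$ or more items, a uniformly random $D$ of size $2s-1$ certifies at least half in expectation, by symmetry. Hence random trials find a $D$ that certifies at least a third. Start with the items of $\hat w$, find such a $D$, remove the certified items, and repeat. When fewer than $2s$ remain, let them form the last set.

This gives $O(\log n)$ sets, which form the description. Let $\omega(x)$ be the largest power of two in $[1,W]$ at which one of the sets certifies $x$, or zero if there is none. ∎

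**Lemma 5.** *Let $w$ be a nonnegative integer vector with at most $n$ nonzero entries, and let $0<\theta<1/2$. There is a set $\mathcal H$ of nonnegative vectors with $\log|\mathcal H|=O(s\varepsilon^{-2}\log^2n\log(1/\theta))$ such that, whenever $F_w(q)>0$, some $h\in\mathcal H$ satisfies*
$$h_x\le f_x(q)/F_w(q)\le(1+\varepsilon)^2h_x+2\theta\qquad\text{for all }x\in\operatorname{supp}w.$$

*Proof.* Write $\bar f_x=f_x(q)/F_w(q)$, which is at most 1 on the support. Fix $t>0$. Label $x$ *high* if $\bar f_x\ge(1+\varepsilon)t$, *low* if $\bar f_x\le t$, and $*$ otherwise.

Suppose that $k$ points are shattered as $q$ varies. Give them unit weights, and let $\lambda$ be an $(\varepsilon/4)$-coreset of them with at most $s$ points. A solution that is low on $\operatorname{supp}\lambda$ and high on the other points shows that
$$\|\lambda\|_1\ge(1-\varepsilon/4)(1+\varepsilon)(k-s)\ge(1+\varepsilon/2)(k-s).$$
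A solution that is high on $C=\{x:\lambda_x\ge2\}$ and low on the other points shows that
$$\sum_{x\in C}(\lambda_x-2)\bar f_x\le(1+\varepsilon/4)kt.$$
The latter gives $\|\lambda\|_1\le k+2s$. Together, the two bounds imply $k\le s+6s/\varepsilon$.

Apply (F3) at each threshold $t_j=\theta(1+\varepsilon)^j\le1$, $j\ge0$, reading high as 1 and low as 0. For a given $q$, choose an agreeing binary vector at every threshold. Let $h_x$ be the largest $t_j$ whose vector has a 1 at $x$, or zero if there is none. A 1 implies $\bar f_x>t_j$, and $\bar f_x\ge t_{j+1}$ forces a 1. This gives the stated inequalities. There are $O(\varepsilon^{-1}\log(1/\theta))$ thresholds, which gives the bound on $|\mathcal H|$. ∎

## 3 A Dynamic Coreset in $p$ Passes

We prove Theorem 1 with $s=s(\varepsilon/4)$ and output quality $O(\varepsilon)$. Rescaling $\varepsilon$ gives the statement.

Let $b=2^{\lceil(\log n)/p\rceil}\le2n^{1/p}$ and $\rho_e=b^{e-p}$, so that $n^{-2}\le\rho_0\le1/n$. Let $k=\Theta(s\Lambda^2)$ be an even upper bound on the description length in Lemma 4, with a large enough constant.

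The algorithm maintains a *score* $\sigma:U\to(0,1]$ whose values are powers of two. Define
$$H(\sigma,\rho)=\{x:w_x\sigma(x)>256\rho\}.$$
After $e$ passes, for $0\le e<p$, two invariants will hold.

1. $f_x\le\sigma(x)F_w$ for every $x\in\operatorname{supp}w$.
2. $|H(\sigma,\rho)|\le64k/\rho$ for every power of two $\rho\in[\rho_0,\rho_e]$.

Both hold for $e=0$ with $\sigma\equiv1$. Grouping points by the value of $w_x\sigma(x)$, the second invariant gives
$$\sum_x\min\{w_x\sigma(x)/256,\ \rho_e\}\le A:=1+128k\log(1/\rho_0)=O(s\Lambda^3).\tag{1}$$

**Pass $e<p$.** For every power of two $\rho\in(\rho_{e-1},\rho_e]$, we run an odd number $\Theta(\Lambda)$ of independent copies of the following procedure.

- Choose a set $R\subseteq U$ that contains each point with probability $\rho$, $k$-wise independently.
- During the pass, maintain the sketch of (F2), with $\eta=1/2$, for the vector
$$v_x=\mathbf 1[x\in R]\,\frac{w_x\sigma(x)}{256\rho_{e-1}}.$$
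- After the pass, consider the points $x\in R$ with $\hat v_x\ge1$. For each, $v_x\in[\hat v_x/2,\hat v_x]$, so we can compute a power of two $\hat w_x\ge1$ in $[w_x/4,w_x]$. Set $\hat w_x=0$ elsewhere.
- Apply Lemma 4 to $\hat w$ and store the description of $\omega$.

By (1), the expectation of $\sum_x\min(v_x,1)$ is at most $bA$. By (F1), the sum is at most $2bA$ with high probability, so $O(bA\Lambda)$ counters suffice.

Let $\omega_\rho(x)$ be the median of $\omega(x)$ over the copies. The new score is
$$\sigma'(x)=\min\Big\{\sigma(x),\ \min_\rho\frac{64\rho}{\omega_\rho(x)}\Big\},$$
where division by zero gives $\infty$.

**Lemma 6.** *With high probability, $\sigma'$ satisfies both invariants after pass $e$.*

*Proof.* Assume that all sketches succeed. Fix $x\in\operatorname{supp}w$, and let $\sigma^*$ be the supremum of $f_x(q)/F_w(q)$ over solutions of positive cost. The first invariant is trivial if $f_x=0$. Otherwise, fix a solution $q$ whose ratio is at least $\sigma^*/2$.

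In each copy, Markov's inequality gives $\sum_{y\in R}w_yf_y(q)\le4\rho F_w(q)$ with probability at least $3/4$. When this happens, Lemma 4 gives $\omega(x)f_x(q)\le32\rho F_w(q)$, and hence $\omega(x)\sigma^*\le64\rho$. With high probability, this holds in a majority of the copies for every $x$ and $\rho$. The first invariant follows.

For the second invariant, associate with each of the at most $2^k$ describable functions $\omega$ the set
$$\mathrm{Bad}(\omega)=\{x\in H(\sigma,\rho_{e-1}):\omega(x)<w_x/4\}.$$
These sets do not depend on $R$. By (F1) and a union bound, with high probability $R$ meets every one of them that has at least $32k/\rho$ points.

Every point of $R\cap H(\sigma,\rho_{e-1})$ receives a weight $\hat w_x\ge w_x/4$. So $R$ does not meet the bad set of the function that we compute, and this set has fewer than $32k/\rho$ points.

A point of $H(\sigma',\rho)$ lies in $H(\sigma,\rho_{e-1})$ and has $\omega_\rho(x)<w_x/4$. It is therefore bad in at least half of the copies. Hence $|H(\sigma',\rho)|\le64k/\rho$. The bounds for smaller $\rho$ persist because scores only decrease. ∎

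**The last pass.** All scores are at least $1/G$ for a power of two $G=O(n^2W)$. Take $\mathcal H$ from Lemma 5 with $\theta=\varepsilon/(n(2W+G))$, keeping only the vectors that serve some solution. This set is used only in the analysis. Every $h\in\mathcal H$ satisfies $h_x\le\sigma(x)$ and $\sum_xw_xh_x\le1$.

Let $k'=O(s\varepsilon^{-2}\Lambda^3)$ be an even upper bound on $\log|\mathcal H|+20$. Let $K$ be the least power of two above $48k'/\varepsilon^2$. Choose $u_x$ uniformly from $\{1/G,2/G,\dots,1\}$, $k'$-wise independently, and define
$$g_x(a)=\max\Big\{a,\frac1{K\sigma(x)}\Big\}\cdot\mathbf 1[u_x\le K\sigma(x)a].$$
This function is nondecreasing in $a$. It satisfies $\mathbb Eg_x(a)\le a$, with equality for integers $a\ge0$.

During the pass, we sketch $v_x=Kw_x\sigma(x)\lceil1/u_x\rceil$ with $\eta=\varepsilon$. Since $\rho_{p-1}=1/b$ and $\mathbb E\lceil1/u_x\rceil=O(\Lambda)$, inequality (1) and Markov's inequality give
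$$\sum_x\min(v_x,1)=O(KbA\Lambda)\tag{2}$$
with probability $0.99$. The sketch then yields estimates with
$$w_x\le\hat w_x\le w_x+\frac{\varepsilon u_x}{K\sigma(x)}.$$
We set $\tilde w_x=g_x(\hat w_x)$ and output the result of $\mathrm{ALG}_S$ on $\tilde w$.

*Proof of Theorem 1.* If $\tilde w_x>0$, then $u_x\le K\sigma(x)\hat w_x$, so $\hat w_x\le w_x/(1-\varepsilon)$. Therefore, for all $x$,
$$g_x(w_x)\le\tilde w_x\le g_x\big(w_x/(1-\varepsilon)\big).\tag{3}$$
In particular, $\operatorname{supp}\tilde w\subseteq\operatorname{supp}w$.

Fix $h\in\mathcal H$, and let $a$ be either $w$ or $w/(1-\varepsilon)$. Each term of $\sum_xg_x(a_x)h_x$ is deterministic or lies in $[0,1/K]$, and the mean of the sum is at most 2. By (F1), the sum is within $\varepsilon$ of its mean except with probability $8\cdot4^{-k'}$. With probability $0.99$, this holds for both choices of $a$ and all $h$.

By (3), $\|\tilde w\|_1\le n(2W+G)$, so the additive terms $2\theta$ in Lemma 5 contribute $O(\varepsilon)$ in total. Lemma 5 and (3) now give $F_{\tilde w}(q)/F_w(q)=1\pm O(\varepsilon)$ whenever $F_w(q)>0$. If $F_w(q)=0$, then $F_{\tilde w}(q)=0$ as well. The final call to $\mathrm{ALG}_S$ reduces the size to $s$ and loses another $O(\varepsilon)$.

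The last sketch dominates the space. It has $O(KbA\Lambda^2/\varepsilon)$ counters of $O(\Lambda)$ bits, which is $O(bs^2\varepsilon^{-5}\Lambda^9)$ bits. Every point of $\operatorname{supp}\tilde w$ has $v_x\ge1/2$, so by (2) the sample also fits. The earlier sketches, the hash functions and the descriptions that define $\sigma$ fit within the same bound. ∎

## 4 Lower Bounds

We first prove the tight bound and then the bound for distinct points. In both, a solution $q$ is given by its *zero set* $Z_q\subseteq U$, with $f_x(q)=\mathbf 1[x\notin Z_q]$. The optimal cost is zero exactly when some zero set contains the support of the input.

### 4.1 A Tight Lower Bound with Weight Updates

Let $N=\lceil n^{1+\delta}\rceil$, and set
$$t=\lceil4/\delta\rceil,\qquad c=8(p+1)t,\qquad b=\lfloor(n/2c)^{1/p}\rfloor,\qquad L_e=c\,b^{p+1-e}\quad(1\le e\le p+1).$$
If $b<2$, then $n^{1/p}=O_\delta(1)$ and the theorem is trivial. Otherwise $b=\Omega_\delta(n^{1/p})$ and $\sum_eL_e\le n$.

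**The problem.** Take a complete tree of depth $p+1$ in which every internal node has $B=2n^6$ children. It has at most $n^{7(p+1)}$ nodes. A node $v$ at depth $e\ge1$ holds a *table* $P_v$ of $L_e$ ordered pairs of points. For a leaf $v$, let $Z_v$ be the set of all points in the tables on the path to $v$. The feasible solutions are the leaves that are even-numbered children of their parents.

**The hard input.** Choose a uniformly random path $v_0,v_1,\dots,v_{p+1}$ from the root, and independent uniform strings $\beta_e\in\{0,1\}^{L_e}$. The string $\beta_e$ selects one point from each pair of $P_{v_e}$. Let $z_e\in\mathbb Z^U$ count the selected points.

The input is $z=\sum_ez_e$. We write $z_{>e}$, $z_{\ge e}$ and $z_{<e}$ for the partial sums, and
$$\xi_e=(v_{p+1},\beta_{e+1},\dots,\beta_{p+1}).$$
Let $r_e$ count $\sum_{i>e}L_i$ fresh independent uniform points of $U$.

An *$m$-bit measurement* is a homomorphism $\mathbb Z^U\to\mathbb Z_R^d$ with $R\ge2$ and $R^d\le2^m$.

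**Lemma 7.** *For large $n$, the tables can be chosen so that the following hold.*

**a)** *Any $t$ tables at distinct nodes have fewer than $c$ points in common.*

**b)** *With probability at least $1-1/n$, no leaf $v\ne v_{p+1}$ has $\operatorname{supp}z\subseteq Z_v$.*

**c)** *For every $1\le e\le p$, every node $u$ at depth $e-1$, and every $m$-bit measurement $\Phi$ with $m\le n$,*
$$\mathbb E_{\xi_e}\Big[\mathrm{TV}\big(\Phi(z_e+z_{>e}),\ \Phi(z_e+r_e)\big)\ \Big|\ v_{e-1}=u\Big]\le2\sqrt{m/b}+1/n.$$
*Here the distance is taken for fixed $\xi_e$, over the randomness of $\beta_e$ and $r_e$.*

*Proof.* Choose all table entries independently and uniformly from $U$. We show that each property holds with probability $1-o(1)$.

A table contains $c$ given points with probability at most $(2n/N)^c$. So (a) fails with probability at most
$$n^{7(p+1)t}N^c(2n/N)^{tc}\le n^{7(p+1)t-c}=o(1).$$

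The $c$ points of $z_{p+1}$ are independent of the set $Z_v$ of any other leaf, and $|Z_v|\le2n$. So the expected probability of the bad event in (b) is at most $n^{7(p+1)}(2n/N)^c\le n^{-2}$. Markov's inequality gives (b).

For (c), fix $u$ and $\Phi$. We first bound the mean over the tables. Let $z_P$ be a random selection from a random table $P$ of $L$ pairs, and put
$$h(L)=H(\Phi(z_P)\mid P)\le m.$$
The increment $h(L+1)-h(L)$ is the information, given the table, that the sum of $L+1$ terms has about the first selector bit. Adding an independent term cannot increase this information. Hence $h$ is concave, and $h(0)=0$.

Take $L=L_e$ and $L'=\sum_{i>e}L_i\le2L/b$. Let $P'$ be a further random table of $L'$ pairs, with selector $\beta'$. Then
$$I\big(\beta';\Phi(z_P+z_{P'})\mid P,P'\big)=h(L+L')-h(L)\le mL'/L\le2m/b.$$
By Pinsker's inequality, fixing $\beta'$ changes the law of the measurement by at most $\sqrt{m/b}$ on average. The same holds for the complement of $\beta'$.

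The selections $y$ and $y'$ made by these two strings are independent copies of $r_e$. Thus
$$\mathbb E_{P,y,y'}\,\mathrm{TV}\big(\Phi(z_P+y),\Phi(z_P+y')\big)\le2\sqrt{m/b}.$$
Over random tables, $z_{>e}$ is also a copy of $r_e$ and is independent of $P_{v_e}$. By convexity, the left side of (c) therefore has mean at most $2\sqrt{m/b}$.

That left side is an average of $B$ independent $[0,1]$-valued variables, one for the subtree of each child of $u$. By Hoeffding's inequality, it exceeds its mean by $1/n$ with probability at most $e^{-4n^4}$. There are $2^{O(nN)}=2^{O(n^3)}$ measurements and at most $n^{7(p+1)}$ nodes, so a union bound proves (c). ∎

Fix such tables from now on. A *$p$-round $m$-bit sketch* applies $p$ measurements of $m$ bits to $z$. It chooses each one after seeing the earlier answers, and then gives an output.

**Lemma 8.** *If $m\le b/(1600p^3)$, then a $p$-round $m$-bit sketch decides whether the optimal cost of $z$ is zero with probability at most $0.55+o(1)$.*

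*Proof.* We may assume that the sketch is deterministic. In our application all rounds use the same modulus $R$, and we take this as part of the definition. Let $\tau_e$ be the first $e$ answers, and let $\Phi_e$ be the concatenation of the first $e$ measurements. It has at most $pm$ bits and is determined by $\tau_{e-1}$. Put $\gamma=2\sqrt{pm/b}+1/n$.

We claim that $(\xi_e,\tau_e)$ is within distance $e\gamma$ of a pair $(\xi_e,\tau'_e)$ in which the conditional law of $\tau'_e$ depends only on $v_e$. This is trivial for $e=0$.

For the induction step, condition on $(\xi_{e-1},\tau_{e-1})$. The strings $\beta_1,\dots,\beta_{e-1}$ are then uniform subject to
$$\Phi_{e-1}(z_{<e})=\tau_{e-1}-\Phi_{e-1}(z_{\ge e}).$$
Hence $\tau_e=\Phi_e(z_{<e})+\Phi_e(z_{\ge e})$ can be generated, with the correct conditional law, by a randomized rule that sees only
$$v_{e-1},\qquad\tau_{e-1},\qquad\Phi_e(z_{\ge e}).$$
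Define the rule arbitrarily on arguments that never occur.

First, run this rule with $\tau'_{e-1}$ in place of $\tau_{e-1}$. This costs $(e-1)\gamma$ in distance. Now $\Phi_e$ is independent of $\xi_{e-1}$ given $v_{e-1}$. So by Lemma 7(c), replacing the last argument by $\Phi_e(z_e+r_e)$ changes the joint law of the result and $\xi_e$ by at most $\gamma$. The conditional law of the result then depends only on $v_e$, which proves the claim.

Given $v_p$, the leaf $v_{p+1}$ is feasible with probability $1/2$, independently of $\tau'_p$. By Lemma 7(b), except with probability $1/n$, the optimal cost is zero exactly when this leaf is feasible. The success probability is therefore at most $1/2+p\gamma+1/n\le0.55+o(1)$. ∎

It remains to turn algorithms into sketches. For a large integer $M\ge N$, let $\upsilon$ be the law on $\mathbb Z^U$ with independent $\mathrm{Bin}(M^{18},1/2)$ coordinates, and let $T=M^6$. The next lemma is proved in Appendix A.

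**Lemma 9.** *Let $1\le D\le M$ be an integer, and let $\nu_1,\dots,\nu_T$ be distributions with $\nu_j\le2^D\upsilon$ pointwise. Let $\nu$ be their convolution. There is a homomorphism $\varphi:\mathbb Z^U\to\mathbb Z_{M^{10}}^{20D}$ such that*
$$|\nu(E+y)-\nu(E)|\le\nu(E)/M+2^{-2M}$$
*for all $E\subseteq\mathbb Z^U$ and all $y\in\ker\varphi$ with $\|y\|_1\le M$.*

**Lemma 10.** *Let $M\ge\max(N,4Sp)$ be large. Suppose that a $p$-pass algorithm with $S$ bits decides a property of the final vector with probability $2/3$, on all sequences of length at most $N(pT+1)$ with weights at most $pM^{24}$. Then, for every distribution on nonnegative integer vectors $z$ with $\|z\|_1\le M/2$, a $p$-round $O(Sp\log^2M)$-bit sketch decides the property with probability at least $2/3-4p/M$.*

*Proof.* A *batch* adds a vector, one coordinate at a time. Feed the algorithm $pT$ independent batches $X_j\sim\upsilon$, followed by a last batch $z-\sum_jX_j$. All weights stay in the allowed range. Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ on this random sequence.

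Divide the random batches into groups of $T$, named $\mathcal G_p,\dots,\mathcal G_1$ in order of arrival. The *transcript* lists the memory states after every batch in every pass. Let $\pi_e$ be its prefix up to the end of $\mathcal G_e$ in pass $e$, and let $\pi_{p+1}$ be the whole transcript. Then $\pi_1$ is independent of $z$. Also, the group $\mathcal G_e$ is not read between $\pi_e$ and $\pi_{e+1}$.

For a prefix $\pi$, let $A_j(\pi)$ be the set of values of batch $j$ that are consistent with all its transitions in $\pi$. Define $A_*(\pi)$ in the same way for the last batch. Put $a(\pi)=\prod_j\upsilon(A_j(\pi))$, and let $\nu^\pi$ be the convolution of the laws $\upsilon(\cdot\mid A_j(\pi))$. Then
$$\Pr[\pi\mid z]=a(\pi)\,\nu^\pi\big(z-A_*(\pi)\big).\tag{4}$$
Once the states produced by the last batch are prescribed, the random batches determine the prefix. Hence $\sum_\pi a(\pi)\le2^{Sp}$ over prefixes of any fixed length.

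Let $D=2Sp+\lceil7\log M\rceil\le M$. Call $\pi_e$ *good* if $\upsilon(A_j(\pi_e))\ge2^{-D}$ for all $j\in\mathcal G_e$. The set $A_j(\pi_e)$ is one of at most $2^{2Sp}$ sets, and it contains $X_j$. So $\pi_e$ is bad with probability at most $T2^{2Sp-D}\le1/M$.

For good $\pi_e$, let $\varphi_e$ be the map that Lemma 9 gives for the conditioned laws of $\mathcal G_e$. For bad $\pi_e$, let it be the zero map to the same group. These conditioned laws are unchanged in every extension $\pi_{e+1}$, and the inequality of Lemma 9 is preserved under convolution. So for good $\pi_e$ and $\varphi_e(z)=\varphi_e(z')$, equation (4) gives
$$\big|\Pr[\pi_{e+1}\mid z']-\Pr[\pi_{e+1}\mid z]\big|\le\Pr[\pi_{e+1}\mid z]/M+2^{-2M}a(\pi_{e+1}).\tag{5}$$

The sketch first samples $\pi_1$. In round $e$, it measures $\varphi_e(z)$ and samples $\pi_{e+1}$ from its true conditional law given $(\pi_e,\varphi_e(z))$. At the end it gives the algorithm's output.

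To bound the error of round $e$, let $\mathsf P$ be the true law of $(z,\pi_{e+1})$. Obtain $\bar{\mathsf P}$ by replacing $\Pr[\pi_{e+1}\mid z]$ with its average over a random input $z'$ conditioned on $\varphi_e(z')=\varphi_e(z)$. By (5),
$$\|\mathsf P-\bar{\mathsf P}\|_1\le2/M+1/M+2^{Sp-2M}\le4/M.$$

The two laws agree on $(\pi_{e+1},\varphi_e(z))$. Under $\bar{\mathsf P}$, the prefix $\pi_{e+1}$ is independent of $z$ given $(\pi_e,\varphi_e(z))$. So the sketch's sampling step is exact for $\bar{\mathsf P}$. For $\mathsf P$, it therefore adds at most $2\,\mathrm{TV}(\mathsf P,\bar{\mathsf P})\le4/M$ to the distance. Summing over the rounds finishes the proof. ∎

*Proof of Theorem 2.* For (b), we may assume $S\le n$. Apply Lemma 10 with $M=n^2$. The resulting sketch succeeds with probability $2/3-o(1)$, so Lemma 8 gives $Sp\log^2n=\Omega(b/p^3)$.

For (a), let $g(a)$ be the greatest length of a chain whose points all lie in the intersection of some $a$ tables at distinct nodes. Lemma 7(a) gives $g(t)<c$.

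Consider such a chain, and let $(q,x)$ be its last pair. None of the $p+1$ tables on the path to $q$ contains $x$, so all of them differ from the $a$ given tables. Every earlier point of the chain lies in one of them. Hence $g(a)\le1+(p+1)g(a+1)$, and so $g(0)\le c(p+2)^t$. Now apply (F4). ∎

### 4.2 A Lower Bound for Distinct Points

Let $V$ be the set of *flags* of a projective plane of order $r$, that is, pairs $(P,L)$ of a point and a line through it. Then $|V|\le(r+1)^3$. For $v=(P,L)$, define
$$J_v=\{(P',L')\in V:P'\in L,\ P'\ne P,\ L'\ne L\}.$$

We define a problem on a universe $U_k$, with solution set $V^k$, by recursion. The universe $U_0$ has one point, and its only zero set is empty. The universe $U_{k+1}$ has one copy of $U_k$ and one extra *marker* point for every flag. For $v\in V$ and $v'\in V^k$, the zero set of $(v,v')$ consists of

- the marker of $v$,
- all points in the copies indexed by $J_v$, and
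- the set $Z_{v'}$ in the copy indexed by $v$.

Note that $|U_k|\le3|V|^k$.

**Lemma 11.** *Every chain in $U_k$ has length at most $2^k(2|V|+1)$.*

*Proof.* Let $d_k$ be the greatest length, so $d_0=1$. Consider a chain in $U_{k+1}$. At most $|V|$ of its points are top-level markers. Call any other step *deep* if its point lies in the copy named by the first flag of its solution, and *shallow* otherwise.

The copy used by a shallow step is disjoint from that step's zero set, so it contains no earlier point. There are thus at most $|V|$ shallow steps.

Suppose that three deep steps use distinct flags $v,v',v''$, in this order. Then $v\in J_{v'}$ and $v,v'\in J_{v''}$. So the points of $v$ and $v'$ are distinct, and both lie on the lines of $v'$ and $v''$. These two lines are distinct, which is impossible in a projective plane.

Hence the deep steps use at most two flags. Those using the same flag form a chain in $U_k$. So $d_{k+1}\le2|V|+2d_k$, which gives the bound. ∎

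For $v\in V^j$, let $\ell_v$ be the set of $u\in V^j\setminus\{v\}$ that satisfy $u_i\in J_{v_i}$ at the first position $i$ where $u$ and $v$ differ. For a set function $h$, write $h(X\mid Y)=h(X\cup Y)-h(Y)$. Put $\Delta=(r+1)/2$.

**Lemma 12.** *If $h$ is monotone and submodular on subsets of $V^j$, with $h(\emptyset)=0$, then some $v\in V^j$ satisfies $h(v\mid\ell_v)\le h(V^j)/\Delta^j$.*

*Proof.* First let $j=1$, and put $a=\min_vh(v\mid J_v)$. Take a line $L$ with points $P_1,\dots,P_{r+1}$. Let $v_i=(P_i,L)$, and let $C_i$ be the set of the other flags at $P_i$. The union $C_{<i}$ of the earlier sets is contained in $J_{v_i}$. Therefore
$$h(C_i\mid C_{<i})=h(C_i\cup\{v_i\}\mid C_{<i})-h(v_i\mid C_{\le i})\ge a-h(v_i\mid C_i).$$
Summing over $i$ gives
$$h(V)\ge(r+1)a-\sum_ih(v_i\mid C_i).$$

At a fixed point of the plane, the marginals of each flag given all the others sum to at most $h(V)$, by submodularity. There are as many lines as points. So the last sum is at most $h(V)$ on average over $L$, and $a\le h(V)/\Delta$.

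For $j>1$, apply this case to the function $X\mapsto h(X\times V^{j-1})$ to choose $v_1$. Then apply induction to the function
$$X\mapsto h\big(\{v_1\}\times X\mid J_{v_1}\times V^{j-1}\big).\qquad∎$$

In the communication problem $E_k$, Alice holds $A\subseteq U_k$ and Bob holds $B\subseteq A$. They send alternating messages, and either may begin. Bob must then decide whether some zero set contains $A\setminus B$.

**Lemma 13.** *Suppose that $E_{k+j}$ has a public-coin protocol with $i\ge1$ messages of $S$ bits and worst-case error $\eta$. Then $E_k$ has such a protocol with $i-1$ messages and worst-case error at most $\eta+\sqrt{S/\Delta^j}$.*

*Proof.* By the minimax principle, it suffices to treat a fixed input distribution for $E_k$. Call the player who speaks first the *sender* and the other the *receiver*. The universe $U_{k+j}$ consists of copies of $U_k$ indexed by $V^j$, together with the markers of the top $j$ levels.

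In each copy $u$, give the sender an independent set $X_u$ drawn from the sender's marginal distribution. Of the markers in the top $j$ levels, give the sender all if the sender is Alice, and none if the sender is Bob. Let $\Pi$ be the first message and $\rho$ the public coins. For $Y\subseteq V^j$, define
$$h(Y)=H(\Pi\mid X_{V^j\setminus Y},\rho).$$
This function is monotone, with $h(\emptyset)=0$ and $h(V^j)\le S$. It is submodular because joint entropy is submodular and the $X_u$ are independent.

By Lemma 12, there is a $v$ such that, with $O=V^j\setminus(\ell_v\cup\{v\})$,
$$I(X_v;\Pi,X_O,\rho)=I(X_v;\Pi\mid X_O,\rho)=h(v\mid\ell_v)\le S/\Delta^j.\tag{6}$$

The new protocol places the given instance of $E_k$ in copy $v$. The players publicly sample $(\Pi,X_O,\rho)$ from its marginal law. The sender privately samples $X_{\ell_v}$ conditioned on these values and on $X_v$, or arbitrarily if this event has probability zero.

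The receiver completes the input as follows.

- In a copy $u\in O$, the receiver takes $X_u$.
- In a copy of $\ell_v$, Bob as receiver takes nothing, and Alice as receiver takes everything.
- The receiver chooses markers so that, in the top $j$ levels, exactly the $j$ markers along $v$ remain in $A\setminus B$.

This input satisfies $B\subseteq A$. The markers force every zero-cost solution to begin with $v$. All such solutions have zero cost on the copies in $\ell_v$, and nothing remains in the copies in $O$. So the answer equals that of the given instance.

The players run the old protocol from its second message. By (6) and Pinsker's inequality, sampling $(\Pi,X_O,\rho)$ independently of $X_v$ changes the joint distribution by at most $\sqrt{S/\Delta^j}$. This bounds the additional error. ∎

*Proof of Theorem 3.* Take $r=2^k$, where $k$ is the largest integer with $3(2^k+1)^{3k}\le n$. Then $k=\Theta(\sqrt{\log n})$ and $\Delta^k\ge n^{1/3}2^{-O(k)}$. Lemma 11 and (F4) give the coreset size. The space bound is trivial for $p>k$, so let $p\le k$.

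A $p$-pass algorithm with $S$ bits gives a protocol for $E_k$ with $2p-1$ messages: Alice inserts $A$, and Bob deletes $B$. Apply Lemma 13 a total of $2p-1$ times, with $j=\lfloor k/(2p-1)\rfloor$.

We obtain a protocol without messages. Its error is at least $1/2$, since Bob with $B=\emptyset$ cannot distinguish an empty $A$ from a full one. Hence
$$\frac13+(2p-1)\sqrt{S/\Delta^j}\ge\frac12.$$
This gives $S\ge\Delta^j/(144p^2)\ge n^{1/(6p-3)}2^{-O(\sqrt{\log n})}$. ∎

## A Proof of Lemma 9

For $\theta\in(\mathbb R/\mathbb Z)^U$, write $\hat\mu(\theta)=\sum_v\mu(v)e^{2\pi i\langle\theta,v\rangle}$. Let $\|\alpha\|$ be the distance from $\alpha$ to the nearest integer. Asymptotic notation refers to $M\to\infty$.

**The map $\varphi$.** This step is the Riesz-product proof of Chang's lemma [Cha02]. Let
$$\Gamma=\Big\{\theta:\frac1T\sum_j|\hat\nu_j(\theta)|^2\ge\frac34\Big\}.$$
Call $\theta_1,\dots,\theta_k\in\Gamma$ *separated* if every nontrivial combination with coefficients in $\{0,\pm1\}$ has a coordinate $\alpha$ with $\|\alpha\|>M^{-8}$. Suppose that such a sequence exists with $k=20D$, and put
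$$\Psi(v)=\prod_i\Big(1+\tfrac12\cos2\pi\langle\theta_i,v\rangle\Big).$$
For independent $X,X'\sim\upsilon$, expanding the product gives
$$\mathbb E\Psi(X-X')\le1+(3/2)^k\cos(\pi M^{-8})^{2M^{18}}\le2.$$

Now choose $j$ uniformly and draw $X,X'$ independently from $\nu_j$. Since $\nu_j\le2^D\upsilon$, we have $\mathbb E\Psi(X-X')\le2^{2D+1}$. On the other hand, each cosine now has mean at least $3/4$. Jensen's inequality and $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$ give
$$\ln\mathbb E\Psi(X-X')\ge k/8>(2D+1)\ln2,$$
a contradiction.

So a maximal separated sequence has fewer than $20D$ terms. By maximality, each $\theta\in\Gamma$ is within $M^{-8}$, in every coordinate, of a $\{0,\pm1\}$-combination of its terms.

Round each $\theta_i$ coordinatewise to $a_i/M^{10}$ with $a_i$ integral. Set $\varphi(y)=(\langle a_i,y\rangle\bmod M^{10})_i$, padded with zeros. Fix a nonzero $y\in\ker\varphi$ with $\|y\|_1\le M$. Then
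$$\|\langle\theta,y\rangle\|\le M\big(M^{-8}+20M\cdot M^{-10}\big)\le2M^{-7}\qquad\text{for all }\theta\in\Gamma.\tag{7}$$

**Invariance in total variation.** Assign the indices $j$ independently and uniformly to $K=M^4$ classes. Let $\mu$ be the convolution of one class. For $\theta\notin\Gamma$,
$$\mathbb E|\hat\mu(\theta)|^2=\prod_j\Big(1-\frac{1-|\hat\nu_j(\theta)|^2}{K}\Big)\le e^{-M^2/4}.$$
So we can fix an assignment in which every class satisfies $\int_{\theta\notin\Gamma}|\hat\mu|^2\le Ke^{-M^2/4}$.

Let $J=M^2$ and $L=M^{13}$. Let $\kappa$ be the signed sequence on $\{-LJ,\dots,LJ\}$ with Fourier transform
$$\hat\kappa(\alpha)=1-(1-\cos^{2L}\pi\alpha)^J\in[0,1],$$
and let $\kappa_y$ place mass $\kappa(i)$ at $iy$. For $\theta\in\Gamma$, inequality (7) gives
$$1-\hat\kappa(\langle\theta,y\rangle)\le(4\pi^2/M)^J\le2^{-M^2}.$$

By Plancherel's identity, $\|\mu-\mu*\kappa_y\|_2=2^{-\Omega(M^2)}$. This difference is supported on $2^{O(M\log M)}$ points. The Cauchy–Schwarz inequality therefore gives $\|\mu-\mu*\kappa_y\|_1=o(1)$.

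Since $\hat\kappa(\alpha)\le J\cos^{2L}\pi\alpha$, the same two tools give
$$\|\kappa-\kappa(\cdot-1)\|_1^2\le(2LJ+2)J^2\int_0^14\sin^2(\pi\alpha)\cos^{4L}(\pi\alpha)\,d\alpha=O(J^3L^{-1/2})=o(1).$$
By the triangle inequality, each class law $\mu$ is within total variation distance $1/2$ of its shift by $y$.

**Multiplicative invariance.** The measure $\mu'(v)=\min\{\mu(v),\mu(v+y)\}$ has mass at least $1/2$, and
$$\mu(v)\ge\tfrac12\big(\mu'(v)+\mu'(v-y)\big).$$
Hence $\mu$ is an equal mixture of two laws, one of which is the law of $Z+\chi y$ for a fair bit $\chi$ independent of $Z$.

Apply this to all $K$ classes. It expresses $\nu$ as a mixture of laws of $v+\mathrm{Bin}(k,1/2)\,y$ with $v$ and $k\le K$ fixed. The components with $k<K/3$ have total weight $e^{-\Omega(K)}$.

For $k\ge K/3$, consecutive binomial probabilities within $K/(100M)$ of the mean have ratio in $[1-1/M,1+1/M]$. The remaining binomial mass is $e^{-\Omega(K/M^2)}=e^{-\Omega(M^2)}$. Summing over the outcomes that fall in $E$, and then over the mixture, gives
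$$|\nu(E+y)-\nu(E)|\le\nu(E)/M+e^{-\Omega(M^2)}\le\nu(E)/M+2^{-2M}.\qquad∎$$
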